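# Maximal integrated information in large astrocyte-driven spiking–bursting ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astrocytes can make the "whole minus sum" Integrated Information (*II*) positive in ensembles of a few neurons. However, the solvable model of this effect, system-wide bursting over independent spontaneous spikes, loses positive *II* as the ensemble grows. We determine the maximal *II* of large ensembles of spiking–bursting neurons whose bursts are positively correlated in time and may form arbitrary spatial patterns. Let $C$ be the information that a neuron carries about its burst input, and $J$ the information that it carries about its own next state. The largest asymptotic *II* per neuron over all architectures, recurrent ones included, is exactly $C-J$. It is approached by neurons without synapses, driven through random response tables by independent many-state astrocytic oscillators. In these networks, after a small fraction of neurons is discarded, *II* is negative when the astrocytic entropy per neuron is below $C$ and proportional to the size between $C$ and $2C-J$. For independent astrocytes without hubs or feedback, we find the exact number of contacts per neuron needed for the optimum. Two-state astrocytes on a square lattice already give *II* of order $\sqrt N$ for $N$ neurons, provided that spontaneous firing is frequent enough.

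## I. Introduction

Integrated Information was proposed in [1] to express the extent to which a system is more than a collection of its parts. Its empirical "whole minus sum" version [2] is defined from the stationary statistics of the activity. It involves a minimization over all bipartitions and can have either sign, so that even its positivity is hard to establish in a large network.

Results on large systems mostly concern other definitions. Error-correcting codes give large values of a static measure of integration [3] and maximize related multivariate informations [4]. Aaronson pointed out that simple expander-like circuits score highly on an earlier version of *II* [5]. Mean-field Ising models have been studied near criticality [6], and upper bounds and growing families are known for the current causal formulation [7,8]. It is also recognized that an unobserved common input can contribute to measures of integration and synergy [9,10]. We know of no sharp result on how large this contribution to the measure of [2] can be.

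Astrocytes are a natural source of such an input, since they modulate neuronal transmission slowly and within limited territories [11,12]. Kanakov, Gordleeva, Ermolaeva, Jalan and Zaikin [13] found that autonomously oscillating astrocytes induce positive *II* in simulated networks of six neurons. They explained the effect by a spiking–bursting process, in which one hidden dichotomous variable switches bursting on and off in all neurons at once. The *II* of this process cannot exceed one bit [14], and with independent spiking it becomes negative at large size [13]. They speculated that richer astrocyte-induced patterns might remove the limitation on size, and left open which properties of the patterns matter.

In this study we answer both questions for the spiking–bursting model with spatially patterned bursts. We bound *II* by single-neuron quantities for an arbitrary architecture, and show that the bound is asymptotically attained by uncoupled neurons driven by uncoupled model astrocytes. The astrocytes in this construction have many states, and the neurons read them through random tables. The decisive property is the entropy of the drive. Without feedback it must grow linearly with the size, and in the random networks *II* jumps from negative to extensive values when it reaches the Shannon limit of the neurons. We then find how many astrocytes a neuron must contact, and treat a lattice of two-state astrocytes at a high spontaneous firing probability.

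## II. Methods and Model

Time is discrete, with the lag used in *II* as its unit. Logarithms are to base 2, and $h$ is the binary entropy function.

A *network* consists of $N\ge2$ binary neurons $\xi_i(t)$ with binary burst inputs $z_i(t)$, all jointly stationary. If $z_i(t)=1$, then $\xi_i(t)=1$. Otherwise the neuron spikes spontaneously with probability $P\in[0,1)$. The coins deciding the spikes at time $t$ are independent of one another, of $z(t)$, and of the past. We assume that no neuron is constant.

The inputs may depend on past activity in any way, so recurrent synapses and feedback to astrocytes are allowed. We call the network *feed-forward* if the inputs, together with any hidden variables generating them, are independent of all the coins. The model of [13] with identical, independently spiking neurons is the feed-forward network with $z_1=\dots=z_N$.

Write $x=\xi(0)$, $y=\xi(1)$, $z=z(0)$, $z'=z(1)$, and $F(A)=I(x_A;y_A)$ for a set $A$ of neurons. Following [2,13], the effective information of a bipartition $AB$ of $[N]=\{1,\dots,N\}$ is

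$$I_{\rm eff}(AB)=F([N])-F(A)-F(B).\tag{1}$$

Then *II* is the value of $I_{\rm eff}$ at a bipartition minimizing

$$\frac{I_{\rm eff}(AB)}{\min\{H(x_A),H(x_B)\}}.\tag{2}$$

Our statements hold for any choice of this minimum information bipartition (MIB). Note that *II* has the same sign as $\min_{AB}I_{\rm eff}(AB)$.

Each neuron is characterized by

$$C_i=I(x_i;z_i),\qquad J_i=I(x_i;y_i),$$

and $\bar C,\bar J$ denote the averages over neurons.

As in [13], a dichotomous process is described by its burst probability $p_b=1-p_s$ and its correlation coefficient $\phi$. It equals 0 at two successive times with probability $p_{ss}=p_s^2+\phi p_sp_b$. We fix $0<p_b<1$ and $0<\phi<1$, and call the resulting law of $(z_i,z_i')$ *nominal*. A feed-forward neuron with nominal input has

$$h_0=H(x_i|z_i)=p_sh(P),\qquad h_1=H(x_i)=h\big(p_s(1-P)\big),\qquad C=h_1-h_0 .$$

Its $J_i$ equals $J$, the mutual information of two bits that are each 0 with probability $p_s(1-P)$ and both 0 with probability $p_{ss}(1-P)^2$. This is the function $J(P;p_b,\phi)$ of [13].

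We have $J>0$ because these bits are correlated. Also $C-J=I(y_i;z_i'|x_i)>0$, because $x_i=0$ leaves $z_i'$ undetermined. Set

$$C_1=C,\qquad C_2=I(x_i,y_i;z_i,z_i')=2C-J,$$

so that $C<C_2<2C$.

Our main example is the *random clock network*. Its parameters are a number of contacts $d\ge2$, a rate $R>0$ and an integer $k\ge2$.

There are $K=\lceil RN/k\rceil$ independent astrocytes. Astrocyte $j$ has a uniformly distributed phase $s_j(t)\in\mathbb Z/(k2^k)$. At each step the phase advances by one with probability $1-1/k$, and otherwise stays in place. Write $s_j=ka_j+u_j$, with a label $0\le a_j<2^k$ and an offset $0\le u_j<k$. The astrocytic entropy per neuron tends to $R$ as $N\to\infty$ and then $k\to\infty$.

Neuron $i$ contacts a uniformly random set $\partial i$ of $d$ astrocytes, chosen independently for each $i$. Let $j(i)$ be the first of them. For every tuple $a$ of $d$ labels, the neuron has a word $g_{i,a}\in\{0,1\}^k$, and

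$$z_i(t)=g_{i,\,a_{\partial i}(t)}\big(u_{j(i)}(t)\big).\tag{3}$$

The words are independent, each consisting of $k$ successive states of the stationary two-state Markov chain with parameters $p_b,\phi$. Contacts and words are drawn once, and all entropies refer to the resulting fixed network. This network is ergodic and feed-forward. Its neurons do not interact, and neither do its astrocytes.

## III. Results

We first state the results and then derive them. The first gives two general restrictions.

**Theorem 1.** *(a) In every network and for every bipartition,*

$$I_{\rm eff}(AB)\le N(\bar C-\bar J)-I(x_A;x_B).\tag{4}$$

*(b) In a feed-forward network, $II\ge0$ implies $H(z)\ge N\bar J/2$.*

Part (b) extends the size limitation of [13] to every feed-forward drive of subextensive entropy, as long as $\bar J$ stays bounded away from zero. Part (a) is elementary. Our main result shows that it is sharp, and describes how *II* depends on the astrocytic entropy.

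**Theorem 2.** *Fix $P,p_b,\phi,d,R$ as in Section II, and $\epsilon>0$. For every sufficiently large $k$, with probability tending to one as $N\to\infty$, the random clock network contains a set $V$ of at least $(1-\epsilon)N$ neurons with the following properties. Each input pair $(z_i,z'_i)$ with $i\in V$ has a law within $\epsilon$ of the nominal one. Each astrocyte contacts at most $k^2$ neurons of $V$. The Integrated Information of $V$ satisfies:*

*(i) If $R<C$, then $II<0$.*

*(ii) If $C\le R<2C-J$, then*

$$\tfrac14(2C-J-R)-\epsilon\le II/N\le 2C-J-R+\epsilon .$$

*If in addition $2^{1-1/d}R\ge2C-J$, then*

$$\big|\,II/N-(2C-J-R)\,\big|\le\epsilon.\tag{5}$$

*(iii) If $R\ge2C-J$, then $|II|\le\epsilon N$.*

Two contacts per neuron therefore suffice for extensive *II*. At $R=C$, formula (5) gives $C-J$, provided that $d$ is at least

$$d_*=\left\lceil\frac1{\log\frac{2C}{2C-J}}\right\rceil\ge2.\tag{6}$$

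This condition cannot be relaxed by a better choice of wiring, tables or astrocytic dynamics.

**Theorem 3.** *Consider feed-forward networks with $N\to\infty$, driven by mutually independent stationary finite-state astrocytes. Suppose that each $z_i(t)$ is a fixed function of the current states of at most $d$ astrocytes, and that the largest number of neurons contacted by one astrocyte is $o(N)$. Then*

$$II\le N\sqrt{(\bar C-\bar J)\,(2^{-1/d}\bar C-\bar J/2)}+o(N).\tag{7}$$

**Corollary.** *Among all sequences of networks with $N\to\infty$ in which $C_i\to C$ and $J_i\to J$ uniformly in $i$, the largest value of $\limsup II/N$ is exactly $C-J$. It is attained within the class of Theorem 3 if and only if $d\ge d_*$.*

The upper bound is (4). For attainment, apply Theorem 2 with $R=C$ and let $\epsilon\to0$, taking $N$ large enough that $k^2/N\to0$. For necessity, note that $d<d_*$ is equivalent to $2^{-1/d}C-J/2<C-J$, and apply (7).

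As an example, take $P=0.5$, $p_b=0.2$ and $\phi=0.9$. Then $C\approx0.171$ and $J\approx0.0162$. By Theorem 1(b), system-wide bursting has negative *II* for all $N\ge90$. Patterned bursting with the same single-neuron statistics approaches $0.155$ bits per neuron, and $d_*=15$.

Positivity at all sizes needs neither random tables nor many-state astrocytes. Call two neurons *adjacent* if they share an astrocyte, and let $\mathrm{cut}(AB)$ count the adjacent pairs separated by a bipartition.

**Theorem 4.** *Consider a feed-forward network whose astrocytes are independent dichotomous processes with parameters $p_b,\phi$. Each neuron contacts between $1$ and $d$ astrocytes and bursts exactly when at least one of them is active. Each astrocyte contacts at most $D$ neurons. There are $P_0<1$ and $c_1,c_2>0$, depending only on $p_b,\phi,d,D$, such that for $P_0<P<1$ and every bipartition,*

$$c_1(1-P)^2\,\mathrm{cut}(AB)\le I_{\rm eff}(AB)\le c_2(1-P)^2\,\mathrm{cut}(AB).\tag{8}$$

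*Hence $II>0$ at every size if the adjacency graph is connected. If the neurons occupy the cells of a $\sqrt N\times\sqrt N$ grid and contact astrocytes at the four corners, then $II=\Theta(\sqrt N)$ for each such $P$.*

### Proof of Theorem 1

Expanding (1) in entropies gives

$$I_{\rm eff}=H(y_A|x_A)+H(y_B|x_B)-H(y|x)-I(y_A;y_B).$$

The first two terms sum to at most $\sum_iH(y_i|x_i)$. Next, $H(y|x)\ge H(y|x,z')=\sum_iH(y_i|z_i')$. Since $H(y_i|x_i)-H(y_i|z_i')=C_i-J_i$, stationarity gives (4).

For (b), let the subscript $-i$ denote all neurons except $i$. By the chain rule, the bipartition that isolates neuron $i$ has

$$I_{\rm eff}=I(x_i;y|x_{-i})+I(x_{-i};y_i|y_{-i})-J_i .$$

In a feed-forward network $H(x_i|x_{-i},y)\ge H(x_i|z_i)$. The first term is therefore at most $H(x_i|x_1,\dots,x_{i-1})-H(x_i|z_i)$, and these bounds sum over $i$ to $I(x;z)\le H(z)$. The second term is treated in the same way. Thus the $N$ effective informations sum to at most $2H(z)-N\bar J$. If $II\ge0$, all of them are nonnegative. ∎

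### Entropies of all subsystems of a clock network

Put $\eta=k^{-1/2}$. Until the end of the proof of Theorem 2, constants in $O(\cdot)$ depend only on $P,p_b,\phi,d,R$. We take $k$ large, and then $N$ large. Define

$$\rho_1(A)=H(x_A)-h_0|A|,\qquad \rho_2(A)=H(x_A,y_A)-2h_0|A|,$$

so that

$$F=2\rho_1-\rho_2.\tag{9}$$

For a set $T$ of astrocytes, let $E_T=\{i:\partial i\subset T\}$ be the set of neurons that contact only $T$.

**Lemma.** *Fix any contact sets of size $d$. With probability tending to one over the words, simultaneously for all $A\subset[N]$ and $n=1,2$,*

$$\rho_n(A)=\min_T\big\{k|T|+C_n|A\setminus E_T|\big\}+O(\eta N).\tag{10}$$

The lower bound below is a soft-covering argument of the kind used for multiple-access channels [15,16]. Min-cut formulas of a similar form hold for random tensor networks [17].

*Proof.* Let $w_i=x_i$ if $n=1$, and $w_i=(x_i,y_i)$ if $n=2$. Let $v_i$ be the corresponding input, $z_i$ or $(z_i,z_i')$. Denote the conditional law of $w_i$ by $W(w_i|v_i)$, and its nominal marginal by $Q$. Then $H(Q)=nh_0+C_n$.

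We first prove (10) for the mean of $\rho_n(A)$ over the words. Let $U$ record all offsets at time 0 and which astrocytes advance in the next step. Conditioning on $U$ lowers an entropy by at most $H(U)\le K\log(2k)=O(\eta N)$.

Call a neuron regular if all its astrocytes advance and have offsets below $k-1$. On average at most $2dN/k$ neurons are irregular. Deleting one neuron from $A$ changes the entropy and the minimum in (10) by $O(1)$. We may therefore fix $U$ and assume that all neurons of $A$ are regular.

Now the label vector $a$ is uniform, and $v_i=v_i(a_{\partial i})$ is an entry of a table. Over the choice of words, the entries of all the tables are independent and nominally distributed.

For any $T$,

$$H(w_A)\le k|T|+\sum_{i\in A\cap E_T}H(w_i|a_T)+\sum_{i\in A\setminus E_T}H(w_i).$$

Each term of the first sum has mean $nh_0$. By concavity, each term of the second has mean at most $H(Q)$. This gives the upper bound.

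For the lower bound, the law of $w_A$ is

$$p(w_A)=2^{-kK}\sum_b\prod_{i\in A}W\big(w_i|v_i(b_{\partial i})\big),$$

where $b$ runs over label vectors. When the tables are also averaged over, the pairs $(v_i,w_i)$ are independent and nominal. Hence

$$\mathbb E H(w_A)=|A|H(Q)-\mathbb E\log\frac{p(w_A)}{\prod_{i\in A}Q(w_i)}.\tag{11}$$

The variables $\ell_i=\log[W(w_i|v_i)/Q(w_i)]$ are independent and bounded, with mean $C_n$.

Condition on $a$, $v_A$ and $w_A$. Suppose that $b$ agrees with $a$ exactly on $T$. If $i\in E_T$, the factor $W(w_i|v_i(b_{\partial i}))/Q(w_i)$ equals $2^{\ell_i}$. The other factors involve unexposed table entries, so they are independent with mean one. There are at most $2^{k(K-|T|)}$ such vectors $b$. By Jensen's inequality, the last expectation in (11) is at most

$$\mathbb E\log\sum_T2^{-k|T|+\sum_{i\in A\cap E_T}\ell_i}\le K+\max_T\big\{C_n|A\cap E_T|-k|T|\big\}+\mathbb E\max_T\sum_{i\in A\cap E_T}(\ell_i-C_n).$$

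The last term is the expected maximum of $2^K$ centered sums, each of at most $N$ independent bounded variables. By Hoeffding's lemma it is $O(\sqrt{NK})=O(\eta N)$. Substitution in (11) gives the lower bound.

It remains to prove concentration, now without conditioning on $U$. There are $N2^{kd}$ independent words. A given word affects a single neuron, and it is consulted at time 0 or 1 with probability at most $\lambda=2\cdot2^{-kd}$. By Fano's inequality, changing it changes $H(w_A)$ by at most $h(\lambda)+\lambda\log3=O(k2^{-kd})$.

McDiarmid's inequality [18] states that a function of independent variables with bounded differences $\delta_l$ deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum\delta_l^2)$. For $s=\eta N$ this is at most $2\exp(-cN2^{kd}/k^3)$ with a constant $c>0$, which is below $4^{-N}$ for large $k$. A union bound over $A$ and $n$ completes the proof. ∎

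### Proof of Theorem 2

*Step 1: random wiring.* If $|T|=\theta K$, a neuron lies in $E_T$ with probability $\theta^d+O(1/K)$. Apply Hoeffding's inequality with a union bound over the $N2^K$ pairs $(m,T)$. With probability tending to one,

$$|E_T\cap[m]|=\theta^dm+O(\eta N)\quad\text{for all }T\text{ and all }m\le N.\tag{12}$$

Assume (10) and (12) from now on. For $|A|=\nu N$ they give

$$\min\{C_n\nu,R\nu^{1/d}\}-O(\eta)\le\rho_n(A)/N\le\min\{C_n\nu,R\}+O(\eta).\tag{13}$$

For the upper bound, take $T$ empty or full. For the lower bound, minimize $R\theta+C_n(\nu-\theta^d)_+$, which is concave on $[0,\nu^{1/d}]$ and increasing afterwards.

If $A$ is $[m]$ or its complement, the function to be minimized is $R\theta+C_n\nu(1-\theta^d)$. It is concave on $[0,1]$, so for these sets the upper bound in (13) is an equality up to $O(\eta)$.

*Step 2: discarding atypical neurons.* At most $dN/k^2$ astrocytes have more than $k^2$ contacts. Applying (12) to the set of all other astrocytes shows that only $O(\eta N)$ neurons touch them. Discard these neurons.

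Conditionally on neuron $i$ being regular, the law of $(z_i,z_i')$ is an average of $2^{kd}$ independent probability vectors whose mean is the nominal law. By Chebyshev's inequality, it is farther than $\eta$ from that law with probability at most $\eta$. These events are independent for different neurons. With probability tending to one, at most $2\eta N$ of them occur. Discard these neurons too.

The remaining set $V_0$ has $N-O(\eta N)$ neurons. Their input laws are within $O(\eta)$ of nominal, and so $H(x_i)=h_1+O(\eta)$.

For $A\subset V\subset[N]$ write

$$I^V_{\rm eff}(A)=F(V)-F(A)-F(V\setminus A).$$

Deleting one neuron changes $F$ by at most two bits. Estimates with error $O(\eta N)$ therefore survive the deletion of $O(\eta N)$ neurons.

*Step 3: the outer regimes.* Take $V=V_0$. If $R<C$, choose a fixed $\nu>0$ with $C_2\nu\le R\le C(1-\nu)$. Let $A=[\lfloor\nu N\rfloor]$ and $B=[N]\setminus A$. By (9) and Step 1, up to $O(\eta N)$,

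$$F([N])=F(B)=RN,\qquad F(A)=J\nu N.$$

Thus $I_{\rm eff}^V(A\cap V)=-J\nu N+O(\eta N)<0$, which proves (i).

If $R\ge C_2$, then (13) gives $\rho_n(A)=C_n|A|+O(\eta N)$ for every $A$. All effective informations are then $O(\eta N)$, which proves (iii).

*Step 4: estimates in the middle regime.* Let $C\le R<C_2$. By (13),

$$H(x_A)=h_1|A|+O(\eta N)\ \text{ for all }A,\qquad \rho_2([N])=RN+O(\eta N).\tag{14}$$

Let $V$ be any set of $N-O(\eta N)$ neurons. By (9) and (14),

$$I^V_{\rm eff}(A)=\rho_2(A)+\rho_2(V\setminus A)-RN+O(\eta N).\tag{15}$$

Put $r(\nu)=\min\{C_2\nu,R\nu^{1/d}\}$ and $G(\nu)=r(\nu)+r(1-\nu)-R$. For $|A|=\nu N$, (13) and (15) yield

$$G(\nu)-O(\eta)\le I^V_{\rm eff}(A)/N\le C_2-R+O(\eta).\tag{16}$$

This already gives the upper bound in (ii).

The function $G$ is concave and symmetric about $1/2$, hence nondecreasing on $[0,1/2]$. Let

$$\nu_0=\min\big\{1/2,\ (R/C_2)^{d/(d-1)}\big\}.$$

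Since $R/C_2>1/2$, we have $\nu_0\ge1/4$. For $\nu\le\nu_0$ we have $r(\nu)=C_2\nu$, and so $G(\nu)=\nu\psi(\nu)$, where

$$\psi(\nu)=\min\left\{\frac{C_2-R}{\nu},\ C_2-R\,\frac{1-(1-\nu)^{1/d}}{\nu}\right\}.$$

The function $\psi$ is continuous and strictly decreasing on $(0,1/2]$. Moreover,

$$\psi(0+)=C_2-R/d,\qquad \psi(1/2)=\min\big\{2(C_2-R),\ C_2-2(1-2^{-1/d})R\big\}\ge C_2-R .$$

Fix $\beta$ with $\psi(1/2)<\beta<\psi(0+)$.

*Step 5: removing weakly attached groups.* The error in (16) is too large to control small subsystems, although a single such subsystem could make *II* negative. We remove them by an argument modeled on expander pruning [19].

Start from $V=V_0$. While there is a nonempty $A\subset V$ with

$$|A|\le\sqrt\eta N,\qquad I^V_{\rm eff}(A)<\beta|A|,$$

delete it from $V$. We claim that only $O(\eta N)$ neurons are deleted.

Let $S$ be the union of the sets $A_1,\dots,A_m$ deleted up to some stage. Their defining inequalities telescope to

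$$F(V_0)-F(V_0\setminus S)-\sum_lF(A_l)<\beta|S|.$$

By subadditivity of entropy and (14),

$$\sum_lF(A_l)\le2\sum_{i\in S}H(x_i)-H(x_S,y_S)=F(S)+O(\eta N).$$

Thus $I_{\rm eff}^{V_0}(S)\le\beta|S|+O(\eta N)$. On the other hand, if $|S|\le2\sqrt\eta N$, then (16) gives

$$I_{\rm eff}^{V_0}(S)\ge\big(\psi(0+)-O(\sqrt\eta)\big)|S|-O(\eta N).$$

Consequently $|S|\le2\sqrt\eta N$ implies $|S|\le M\eta N$, with $M$ independent of $k$ and of the stage. For large $k$ we have $M\eta\le\sqrt\eta$, and each deletion adds at most $\sqrt\eta N$ neurons. By induction, $|S|\le M\eta N$ throughout.

The final set $V$ therefore satisfies (15) and (16). It also satisfies $I^V_{\rm eff}(A)\ge\beta|A|$ whenever $|A|\le\sqrt\eta N$.

*Step 6: locating the MIB.* Let $\Lambda(A)$ be $h_1$ times the ratio (2) in the network $V$. Take $A$ to be the smaller part, with $|A|=\nu N$. Its denominator is at most $\sum_{i\in A}H(x_i)=(h_1+O(\eta))|A|$, and it equals $h_1|A|+O(\eta N)$ by (14). Hence

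$$\Lambda(A)\ge\begin{cases}\beta-O(\eta),&\nu\le\sqrt\eta,\\ G(\nu)/\nu-O(\sqrt\eta),&\nu>\sqrt\eta.\end{cases}\tag{17}$$

We compare with two test bipartitions. By (16), any bisection has $\Lambda\le2(C_2-R)+O(\eta)$.

Next take $A=E_T\cap V$ with $|T|=\lfloor2^{-1/d}K\rfloor$. It has $N/2+O(\eta N)$ neurons by (12). By (10), $\rho_2(A)\le2^{-1/d}RN+O(\eta N)$, while $\rho_2(V\setminus A)\le C_2N/2+O(\eta N)$. So (15) gives $\Lambda\le C_2-2(1-2^{-1/d})R+O(\eta)$.

The MIB thus has $\Lambda\le\psi(1/2)+O(\eta)$. By (17), its smaller part has $\nu>\sqrt\eta$. If $\nu\le\nu_0$, then also $\psi(\nu)\le\psi(1/2)+O(\sqrt\eta)$, which forces $\nu$ close to $1/2$. In either case $\nu\ge\nu_0-o(1)$, where $o(1)$ refers to $k\to\infty$. By (16),

$$II/N\ge G(\nu_0)-o(1),\qquad G(\nu_0)=\nu_0\psi(\nu_0)\ge(C_2-R)/4 .$$

If $2^{1-1/d}R\ge C_2$, then $\nu_0=1/2$ and $G(\nu_0)=C_2-R$. This proves (ii). ∎

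The result has a simple qualitative explanation. At $R=C$ the burst patterns form a code at the Shannon limit of the neurons. The whole state then holds almost all the astrocytic information, and $I(x;y)\approx CN$. For $d\ge d_*$, any half of the neurons behaves in terms of entropy like a set of independent units, and predicts only $JN/2$ bits. Below the limit, a large part decodes the pattern on its own, and the other neurons are redundant. System-wide bursting is the extreme case of a repetition code.

### Proof of Theorem 3

Add private constant astrocytes so that every neuron has exactly $d$ contacts. Put $\sigma_j=(s_j(0),s_j(1))$, where $s_j$ is the state of astrocyte $j$. In this proof let

$$\rho_1(A)=I(x_A;\sigma),\qquad \rho_2(A)=I(x_A,y_A;\sigma).$$

These equal $H(x_A)$ and $H(x_A,y_A)$ minus once and twice $\sum_{i\in A}H(x_i|z_i)$, respectively. So (9) still holds. Write $\rho_n=\rho_n([N])$, $\Gamma=\bar C-\bar J$ and $\Gamma_d=2^{-1/d}\bar C-\bar J/2$.

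Include each astrocyte in $T$ independently with probability $\theta=2^{-1/d}$. Let $A=E_T$ and $B=[N]\setminus A$. Each neuron lies in $A$ with probability $1/2$. We use three estimates.

First, independence of the astrocytes gives

$$\rho_2(A)\le I(x,y;\sigma_T)\le\sum_{j\in T}I(x,y;\sigma_j|\sigma_1,\dots,\sigma_{j-1}).$$

Hence $\mathbb E\rho_2(A)\le\theta\rho_2$.

Second, Shearer's inequality [20] states that $\mathbb EH(x_A)\ge H(x)/2$ for a random set containing each index with probability $1/2$. It applies to $B$ as well. Thus $\mathbb E\rho_1(A)$ and $\mathbb E\rho_1(B)$ are both at least $\rho_1/2$.

Third,

$$\rho_2(B)-\rho_1(B)=H(y_B|x_B)-\sum_{i\in B}H(y_i|z_i')\le\sum_{i\in B}(C_i-J_i),$$

and the right side has mean $N\Gamma/2$.

By (9),

$$I_{\rm eff}(AB)=\rho_2(A)-\rho_2+[\rho_2(B)-\rho_1(B)]-2\rho_1(A)-\rho_1(B)+2\rho_1 .$$

Since $\rho_1\le\rho_2$ and $\rho_1\le N\bar C$, the three estimates give

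$$\mathbb EI_{\rm eff}(AB)\le N\Gamma/2+(\theta-\tfrac12)\rho_1\le N\Gamma_d .$$

Suppose that astrocyte $j$ has $D_j$ contacts. Changing its membership in $T$ changes $I_{\rm eff}$, $H(x_A)$ and $H(x_B)$ by at most $4D_j$. As $\sum_jD_j^2\le dN\max_jD_j=o(N^2)$, McDiarmid's inequality supplies one $T$ with

$$I_{\rm eff}(AB)\le N\Gamma_d+o(N),\qquad \min\{H(x_A),H(x_B)\}\ge H(x)/2-o(N).$$

It suffices to consider subsequences on which $II/N$ stays above a positive constant. On them $H(x)\ge I(x;y)\ge II$, so both $A$ and $B$ are nonempty.

By (4), the mutual information between the two parts of the MIB at one time is at most $N\Gamma-II$. The denominator in (2) at the MIB is therefore at most $[H(x)+N\Gamma-II]/2$. Comparing its ratio with that of $AB$, we obtain

$$II\le N\Gamma_d\left(1+\frac{N\Gamma-II}{H(x)}\right)+o(N)\le\frac{N^2\Gamma\Gamma_d}{II}+o(N).$$

This implies (7). ∎

### Proof of Theorem 4

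Here all constants depend only on $p_b,\phi,d,D$ unless stated otherwise. A *site* is a pair $\alpha=(i,t)$ with $t\in\{0,1\}$. Two distinct sites are neighbors if their neurons coincide or are adjacent. This graph has degree at most $\Delta=2dD$. It has at most $(\mathrm e\Delta)^m$ connected sets of size $m$ through a given site.

For a set $\Omega$ of sites, let $H(\Omega)$ be the entropy of the neuronal states on it. Define

$$\omega(\Omega)=\sum_{\Omega'\subset\Omega}(-1)^{|\Omega\setminus\Omega'|}H(\Omega'),\qquad\text{so that}\qquad H(\Omega)=\sum_{\Omega'\subset\Omega}\omega(\Omega').$$

If $\Omega$ is disconnected, its components are independent, and $\omega(\Omega)=0$. Substitution in (1) gives

$$I_{\rm eff}(AB)=-\sum_\Omega\omega(\Omega),\tag{18}$$

where the sum is over connected sets that contain both times and meet both $A$ and $B$.

Put $\zeta=1-P$. We claim that for small $\zeta$,

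$$|\omega(\Omega)|\le(b\zeta)^{|\Omega|}\quad\text{whenever }|\Omega|\ge2,\tag{19}$$

with a constant $b$. To prove this, give each site its own parameter $\zeta_\alpha$ and put $\chi_\alpha=1-z_i(t)$. The probability that exactly the sites $S\subset\Omega$ are silent is

$$p_S=\pi_SZ_{\Omega,S}\prod_{\alpha\in S}\zeta_\alpha,$$

where

$$\pi_S=\mathbb E\prod_{\alpha\in S}\chi_\alpha\ge p_s^{d|S|},\qquad Z_{\Omega,S}=\mathbb E\Big[\prod_{\alpha\in\Omega\setminus S}(1-\zeta_\alpha\chi_\alpha)\ \Big|\ \chi_\alpha=1\text{ on }S\Big].$$

The conditioning only requires certain astrocytes to be inactive at certain times. The astrocytes therefore remain independent.

Expanding the product writes $Z_{\Omega,S}$ as a sum over families of disjoint, mutually non-neighboring connected sets $\gamma$, each family contributing a product of weights $w(\gamma)$. For complex $|\zeta_\alpha|\le\zeta_0$, these weights obey $|w(\gamma)|\le\zeta_0^{|\gamma|}$.

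The Kotecký–Preiss theorem [21] applies if $\sum_{\gamma'}|w(\gamma')|\mathrm e^{|\gamma'|}\le|\gamma|$ for every $\gamma$, the sum being over $\gamma'$ that meet or neighbor $\gamma$. It then states that $Z_{\Omega,S}\neq0$, with an analytic logarithm satisfying $|\ln Z_{\Omega,S}|\le|\Omega|$. By the count of connected sets, the condition holds for a small $\zeta_0$ depending only on $\Delta$.

Now

$$H(\Omega)=-\sum_{\alpha\in\Omega}\pi_{\{\alpha\}}\zeta_\alpha\log\zeta_\alpha+\tilde H(\Omega),\qquad \tilde H(\Omega)=-\sum_{S\subset\Omega}p_S\log(\pi_SZ_{\Omega,S}).$$

The first sum is additive over sites, so it cancels from $\omega(\Omega)$ when $|\Omega|\ge2$. The function $\tilde H(\Omega)$ is analytic on the polydisc $|\zeta_\alpha|\le\zeta_0$. Since $\sum_S|p_S|\le(1+2\zeta_0)^{|\Omega|}$, it is bounded there by $b_0^{|\Omega|}$ for a constant $b_0\ge1$.

At $\zeta_\alpha=0$ we have $\tilde H(\Omega)=\tilde H(\Omega\setminus\{\alpha\})$. Hence $\omega(\Omega)$ vanishes whenever one of its variables does, and it is bounded by $(2b_0)^{|\Omega|}$. The Schwarz lemma in each variable proves (19), with $b=2b_0/\zeta_0$.

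Every set in (18) contains a site of a neuron belonging to a separated adjacent pair. By (19), the sets of size at least three contribute $O(\zeta^3)\,\mathrm{cut}(AB)$ in total. The sets of size two contribute $I(x_i;y_j)+I(x_j;y_i)$ for each separated adjacent pair $i,j$. Each of these informations is $O(\zeta^2)$ by (19).

For a lower bound, write $I(x_i;y_j)\ln2$ as a sum of four nonnegative terms $p\ln(p/q)-p+q$, where $p$ is a joint probability and $q$ is the product of the marginals. For the outcome $x_i=y_j=0$,

$$q\ge\zeta^2p_s^{2d},\qquad p/q=(p_{ss}/p_s^2)^{|\partial i\cap\partial j|}\ge1+\phi p_b/p_s .$$

This term is at least a positive constant times $\zeta^2$. Taking $\zeta$ small proves (8).

Finally consider the grid, and let constants depend on $P$ too. We may assume $P_0\ge1/2$. Then $H(x_A)\ge\sum_{i\in A}H(x_i|z_i)$ shows that $H(x_A)=\Theta(|A|)$.

The adjacency graph contains the square grid. The edge-isoperimetric inequality [22] therefore gives $\mathrm{cut}(AB)\ge\sqrt{|A|}$ for $|A|\le N/2$, so the ratio (2) is at least a constant times $|A|^{-1/2}$. A straight cut through the middle has ratio $O(N^{-1/2})$. Hence both parts of the MIB have size $\Theta(N)$ and its ratio is $\Theta(N^{-1/2})$. This gives $II=\Theta(\sqrt N)$. ∎

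## IV. Discussion

We have shown that the size limitation found in [13] is caused by the low entropy of system-wide bursting. Within the spiking–bursting description, distributed astrocytic modulation removes it. Overlapping two-state territories on a plane give an *II* that grows like the length of a boundary. Sparse random contacts give an *II* proportional to the number of neurons, and with the right entropy and enough contacts they reach the largest possible coefficient. This agrees with the observation in [13] that a random network favors *II* more than a synchronously bursting one.

The same result restricts what *II* can reveal about a network. At given single-neuron statistics, no recurrent architecture asymptotically exceeds uncoupled neurons driven by uncoupled clocks. For $P=0$ every stationary binary process is a network in our sense, with $z=\xi$. The Corollary then identifies the maximal *II* per unit over all such processes with a given firing probability and lag correlation in $(0,1)$: it is $H(y_i|x_i)$. For $p_b=1/2$ and small $\phi$, this approaches the absolute limit of one bit per unit.

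The counterexample to the intended meaning of *II* suggested in [13] thus persists at large sizes and at essentially maximal values. This conclusion concerns the empirical measure with unobserved astrocytes. It does not apply to formulations based on causal interventions [7,8].

Our theorems are about stochastic models, and we have not proved the corresponding statements for the Hodgkin–Huxley and calcium equations simulated in [13]. Approaching the optimum requires astrocytes with many distinguishable phases and irregular response tables. The simple response of Theorem 4 is covered only at high spontaneous firing probability. All probabilities here are exact stationary ones, and estimating them from finite recordings is a separate problem. It remains open what the exact optimum is for $2\le d<d_*$, and how closely a biophysical calcium model can approach $C-J$.
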